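# The sample complexity of distribution learning under an entropy constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $R_t(h)$ be the minimax expected total variation error in estimating a distribution of entropy at most $h$ on a countably infinite alphabet, from $t$ independent samples and by a probability vector. Let $B_t(h)$ be the largest expected missing mass of such a distribution. For all $t$ above an absolute constant and all $h\ge t^{-1/4}$, we prove that

$$B_t(h)\le R_t(h)\le B_{t-1}(h),$$

using one explicit estimator that does not depend on $h$. In this range, learning a distribution takes at most one sample more than covering its mass. Long's classification of missing-mass extremizers therefore gives the sample complexity of learning to within one sample. For fixed $h>0$ we determine the remaining gap:

$$R_t(h)-B_t(h)=e^{-(h+o(1))t}.$$

For large $t$, the one-sample bound also holds under any fixed positive bound on a Rényi entropy of order $\alpha\in(1/2,1)$, and the threshold $1/2$ is sharp. For a fixed Shannon entropy bound and a fixed failure probability, we obtain the high-probability sample complexity, including its Gaussian correction term.

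## 1 Introduction

For probability vectors on $\mathbb N$, write

$$H(p)=-\sum_i p_i\log p_i,\qquad \Phi_t(p)=\sum_i p_i(1-p_i)^t,\qquad \mathrm{TV}(p,\hat p)=\frac12\sum_i|p_i-\hat p_i|.$$

Logarithms are natural. The quantity $\Phi_t(p)$ is the expected total probability of the symbols that do not occur in $t$ independent draws. An *estimator* is a possibly randomized map from these draws to a probability vector $\hat p$. For a class $\mathcal P$, define

$$R_t(\mathcal P)=\inf_{\hat p}\sup_{p\in\mathcal P}\mathbb E_p\mathrm{TV}(p,\hat p),\qquad B_t(\mathcal P)=\sup_{p\in\mathcal P}\Phi_t(p).$$

For $\mathcal P_h=\{p:H(p)\le h\}$, with $0<h<\infty$, we write $R_t(h)$ and $B_t(h)$. The sample complexities of learning and covering are

$$N_h^{\rm learn}(\varepsilon)=\min\{t\ge1:R_t(h)\le\varepsilon\},\qquad N_h^{\rm cover}(\varepsilon)=\min\{t\ge1:B_t(h)\le\varepsilon\}.$$

Han, Jiao, and Weissman [4, Corollaries 5 and 7] proved that $R_t(h)\sim h/\log t$ for fixed $h$, and that the empirical distribution attains this rate. Their bounds determine $N_h^{\rm learn}(\varepsilon)$ up to a factor polynomial in $1/\varepsilon$. Berend, Kontorovich, and Zagdanski [2] proved $B_t(h)\sim h/\log t$, and Long [7] solved the covering problem exactly. The following theorem transfers that solution to learning.

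**Theorem 1.1.** *There is an absolute constant $t_0$ such that*

$$B_t(h)\le R_t(h)\le B_{t-1}(h)\qquad(t\ge t_0,\ h\ge t^{-1/4}).\tag{1.1}$$

*The upper bound is achieved by an explicit estimator that does not depend on $h$. Consequently, whenever $N_h^{\rm cover}(\varepsilon)\ge\max\{t_0,h^{-4}\}$,*

$$N_h^{\rm cover}(\varepsilon)\le N_h^{\rm learn}(\varepsilon)\le N_h^{\rm cover}(\varepsilon)+1.$$

The constant $t_0$ produced by the proof is very large, and we have not tried to reduce it.

Put $k=\lfloor e^h\rfloor$. By [7, Theorem 5.4], $B_t(h)$ is the largest value of $\Phi_t$ among the finitely many vectors of entropy $h$ of the form

$$\Big(z,\underbrace{\tfrac{1-z}m,\ldots,\tfrac{1-z}m}_{m\text{ copies}}\Big),\qquad k\le m\le\max\{k,\lceil th+1\rceil\}.$$

Thus, in the range of Theorem 1.1, a finite comparison determines the sample complexity of learning to within one sample.

The lower bound in (1.1) comes from hiding the support among many labels, as in the proof of [4, Theorem 5]. The upper bound is the new part, and the empirical distribution does not achieve it (Section 7). Total variation can be computed from underestimates alone, and the small atoms of an extremizer are much smaller than $1/t$. An estimator can therefore discount rare symbols while still overestimating each small atom that it observes. We give the recovered mass to the most frequent symbol, which removes the effect of that symbol's sampling fluctuation. The main task is to show that the discount does not make another member of the class harder.

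Discounting is standard in language modelling [10], where the recovered mass is shared with unseen symbols. The risk of the empirical distribution on infinite alphabets was estimated up to constants by Berend and Kontorovich [1] and by Cohen, Kontorovich, and Wolfer [3], who also related it to the missing mass. Leading minimax constants for a fixed finite alphabet appear in [4, 6]. The paper [4] also studies estimates that need not sum to one, a different problem that we do not consider.

Theorem 5.1 shows that, for fixed $h$, the gap $R_t(h)-B_t(h)$ is eventually positive and decays with exponent exactly $h$. Theorem 6.1 proves the one-sample bound, for large $t$, for a general family of fixed concave constraints. This family includes Rényi entropies of order $\alpha\in(1/2,1)$, whose sample complexities are polynomial in $1/\varepsilon$. Theorem 7.1 treats a fixed failure probability at fixed $h$.

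Sections 2–4 prove Theorem 1.1, and Sections 5–7 contain these further results. Two one-variable estimates are deferred to the appendices.

## 2 The one-sided reduction

Since $p$ and $\hat p$ both have mass one,

$$\mathrm{TV}(p,\hat p)=\sum_i(p_i-\hat p_i)_+.$$

We call the $i$th term the *deficit* of $i$. Let $X_i$ be the number of occurrences of $i$ in the sample. Put $f_t(u)=u(1-u)^t$, $\xi(u)=-u\log u$, and $T=\log t$.

**Lemma 2.1.** *Let $p$ be supported in a finite set $S$, let $n\ge t+|S|$, and let $\pi:S\to\{1,\ldots,n\}$ be a uniformly random injection. Draw $t$ samples from $p$ and give their images under $\pi$ to an estimator. Then*

$$\mathbb E\sum_{i\in S:\,X_i=0}\hat p_{\pi(i)}\le\frac{|S|}{n-t}.$$

*In particular, its maximal risk over relabelings of $p$ is at least*

$$\Phi_t(p)+\mathbb E\sum_{i:\,X_i\ge1}(p_i-\hat p_{\pi(i)})_+-\frac{|S|}{n-t}.\tag{2.1}$$

*Proof.* Condition on the sample, the images of the observed labels, and the internal randomness of the estimator. This fixes $\hat p$, while the image of each unobserved label is uniform on at least $n-t$ points. The first assertion follows. For (2.1), use $(p_i-\hat p_{\pi(i)})_+\ge p_i-\hat p_{\pi(i)}$ on the unobserved labels. □

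Every class below has the form $\{p:\sum_i\varphi(p_i)\le b\}$, with $\varphi$ concave and $\varphi(0)=0$. Merging a tail into one atom preserves membership, so $B_t$ is a supremum over finitely supported vectors. Letting $n\to\infty$ in (2.1) gives

$$R_t(\mathcal P)\ge B_t(\mathcal P).\tag{2.2}$$

For the upper bounds, choose a nondecreasing function $d$ with $0\le d(x)\le x/t$. Let $J$ be a most frequent symbol, with ties broken by the smallest label. The *discounted estimator* is

$$\hat p_i=d(X_i)\quad(i\ne J),\qquad \hat p_J=1-\sum_{i\ne J}d(X_i).\tag{2.3}$$

It satisfies $\hat p_i\ge d(X_i)$ for every $i$, including $J$. Write $\rho(p)$ for its risk, and put

$$g(u)=\mathbb E\big(u-d(X)\big)_+,\qquad X\sim\mathrm{Bin}(t,u).$$

If $u\le d(1)$, a deficit occurs only when $X=0$, so $g(u)=f_t(u)$.

For the analysis, index the atoms so that $p_1\ge p_2\ge\cdots$, and set

$$L=1-p_1,\qquad D=\sum_{i\ge2}d(X_i),\qquad E_1(p)=\mathbb E(p_1-\hat p_1)_+.$$

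On $\{J=1\}$ we have $p_1-\hat p_1=D-L$. Hence

$$\rho(p)\le\sum_{i\ge2}g(p_i)+E_1(p),\qquad E_1(p)\le\min\big\{g(p_1),\ \mathbb P(D>L)+\mathbb P(J\ne1)\big\}.\tag{2.4}$$

If $J\ne1$, the empirical distribution function deviates from the true one by at least $(p_1-p_2)/4$ somewhere. The Dvoretzky–Kiefer–Wolfowitz inequality [8] bounds the probability of a deviation $x$ by $2e^{-2tx^2}$. Thus

$$\mathbb P(J\ne1)\le2\exp\big(-t(p_1-p_2)^2/8\big).\tag{2.5}$$

Finally, for $v>0$,

$$\Phi_{t-1}(p)-\Phi_t(p)=\sum_ip_i^2(1-p_i)^{t-1}\ge v\Big(\Phi_t(p)-\sum_{p_i<v}p_i\Big).$$

Therefore, if the atoms below $v$ have total mass at most $B_t(\mathcal P)/2$ for every $p\in\mathcal P$, then

$$B_{t-1}(\mathcal P)-B_t(\mathcal P)\ge vB_t(\mathcal P)/2.\tag{2.6}$$

## 3 The tangent comparison

Fix $0<\eta\le1/8$; the value $\eta=1/8$ suffices for Theorem 1.1. In this section and the next, all statements are for $t$ above a threshold depending only on $\eta$. We use (2.3) with $d(0)=0$ and

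$$d(x)=\frac{xw(x)}t,\qquad w(x)=\min\Big\{1,\frac{(1+\eta)\log(xT)}T\Big\}\qquad(x\ge1).\tag{3.1}$$

Put

$$\omega=w(1)=\frac{(1+\eta)\log T}T,\qquad\tau=t^{-\eta/(1+\eta)}\ge t^{-1/9}.$$

An atom $u$ is *light* if $u\le\omega/t$, *heavy* if $u\ge\tau$, and *intermediate* otherwise. Set

$$K_1=1+\eta/4,\qquad K_2=1+\eta/2,\qquad q_j=\frac{K_j}{tT}\quad(j=1,2).$$

The next estimate is proved in Appendix A.

**Lemma 3.1.** *For heavy $u$, $g(u)\le\sqrt{u/t}$. For intermediate $u$,*

$$\frac{g(u)}u\le1-\frac{K_2\big(2+\log(tuT)\big)}T.\tag{3.2}$$

The function $r(s)=(1-e^{-s})^t$ is concave on $[T,\infty)$. For $0<q\le q_2$, its tangent at $s=\log(1/q)$ is

$$\ell_q(s)=(1-q)^t+tq(1-q)^{t-1}(s+\log q).$$

We claim that

$$g(u)\le\begin{cases}u\,\ell_q(\log(1/u)),&u\text{ light},\\ u\,\ell_q(\log(1/u))-u/T,&u\text{ intermediate}.\end{cases}\tag{3.3}$$

The first case follows from concavity. In the second, $u\ge q_2$, and $q(1+\log(u/q))$ increases with $q$ on $(0,u]$. Hence

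$$\ell_q(\log(1/u))\ge1-tq\big(1+\log(u/q)\big)\ge1-\frac{K_2\big(1+\log(tuT)\big)}T,$$

and (3.2) gives the claim.

**Lemma 3.2.** *Let $h\ge t^{-1/4}$. Then*

$$B_t(h)\ge\frac{\min\{h,2T\}}{4T}.\tag{3.4}$$

*If $0\le y\le1$, $0<q\le q_2$, and $\xi(1-y)+y\log(1/q)\le h$, then*

$$y(1-q)^t\le B_t(h)+\frac3{tT^2}.\tag{3.5}$$

*Proof.* For (3.4) we may assume $h\le2T$. Divide the mass $y=h/(3T)$ equally among $t^2$ atoms, and put the rest on one atom. The entropy is at most $y(1+\log(1/y)+2T)\le h$. The expected missing mass is at least $y(1-1/t)$.

If $y<q$, then (3.5) follows from (3.4). Otherwise put $m=\lfloor y/q\rfloor$ and $q'=y/m$, so that $0\le q'-q\le q/m$. The vector with one atom $1-y$ and $m$ atoms $q'$ belongs to $\mathcal P_h$. Moreover,

$$y(1-q)^t-y(1-q')^t\le ty(q'-q)\le tqq'\le2tq_2^2\le\frac3{tT^2}.\qquad\square$$

Let $W$ be the total mass of the intermediate atoms of $p$, and let $Z$ be the total mass of its heavy atoms other than the first. Define $G(p)=\sum_ig(p_i)$, omitting $i=1$ when $p_1$ is heavy.

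**Proposition 3.3.** *If $h\ge t^{-1/4}$ and $p\in\mathcal P_h$, then*

$$G(p)\le B_t(h)-\frac{W+Z}{20T}.\tag{3.6}$$

*Proof.* If $W+Z=0$, then $G(p)\le\Phi_t(p)$. We may therefore assume $W+Z>\omega/t$. Let $z$ be the total heavy mass, put $\Lambda=1-z$, and define $\bar s$ by $\Lambda\bar s=\sum_{p_i<\tau}\xi(p_i)$.

*The atoms below $\tau$.* We find $0\le y\le\Lambda$ and $0<q\le q_2$ such that

$$\xi(1-y)+y\log\frac1q\le\xi(z)+\Lambda\bar s,\qquad\sum_{p_i<\tau}g(p_i)\le y(1-q)^t-\frac WT.\tag{3.7}$$

If $\Lambda=0$, take $y=0$ and $q=q_1$, and interpret $\Lambda\bar s$ as zero. If $\bar s\ge\log(1/q_2)$, take $y=\Lambda$ and $q=e^{-\bar s}$, and sum (3.3).

Suppose instead that $\bar s<\log(1/q_2)$. Take $q=q_1$ and write $s_1=\log(1/q_1)$. Then

$$\ell_{q_1}(s)=(1-q_1)^t\,\frac{s-a}{s_1-a},\qquad a=s_1-\frac{(1-q_1)T}{K_1}\sim\frac{\eta T}{4+\eta}.$$

In particular, $a<\log(1/\tau)\le\bar s$. The number $\theta=(\bar s-a)/(s_1-a)$ lies in $(0,1)$, and

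$$1-\theta\ge\frac{\log(K_2/K_1)}T\ge e^{-a}.$$

Set $y=\theta\Lambda$. Summing (3.3) gives the second inequality in (3.7). Since

$$1-y=z+(1-\theta)\Lambda\ge\max\{z,e^{-a}\},$$

we also have $\xi(1-y)\le\xi(z)+(1-\theta)\Lambda a$. Adding $ys_1$ gives the first.

*The heavy atoms.* Each heavy atom other than the first is at most $z/2$. Hence

$$H(p)\ge\xi(z)+\Lambda\bar s+Z\log2.\tag{3.8}$$

We spend the last term on additional light mass. If $Z=0$, put $(y',q')=(y,q)$. Otherwise define

$$y'=y+\frac Z{4T}\le1,\qquad y'\log\frac1{q'}=y\log\frac1q+\frac Z{4T}\log\frac1{q_1}.$$

Then $q'\le q_2$. Since $\xi'\ge-1$, the left side of the first inequality in (3.7) increases by at most

$$\frac Z{4T}\Big(1+\log\frac1{q_1}\Big)\le Z\log2.$$

By (3.8), the pair $(y',q')$ satisfies the hypothesis of (3.5). Concavity of $r$ gives

$$y'(1-q')^t\ge y(1-q)^t+\frac Z{4T}(1-q_1)^t\ge y(1-q)^t+\frac Z{8T}.$$

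By Lemma 3.1, the heavy atoms counted in $G(p)$ contribute at most $Z/\sqrt{t\tau}\le Zt^{-4/9}$. Combining these estimates yields

$$G(p)\le B_t(h)+\frac3{tT^2}-\frac{W+Z}{10T}.$$

Finally, $W+Z>\log T/(tT)$, so half of the last term absorbs $3/(tT^2)$. □

## 4 Completion of the one-sample proof

It remains to control the deficit of the largest atom.

**Lemma 4.1.** *Suppose that $p_1$ is heavy.*

*(a) If all other atoms are light, then $\mathbb P(D>L)\le\exp(-(1-3\eta)tLT)$.*

*(b) If $p_2\le\tau/2$, $W\le L/4$, and $L\ge t^{-3/10}$, then $E_1(p)\le\exp(-t^{1/3})$.*

*Proof.* Let $D_0$ be the sum of $d(X_i)$ over the light atoms, and put $\lambda_i=tp_i$. The multinomial formula gives

$$\mathbb P(X_i=k_i\text{ for all light }i)\le\prod_{i\text{ light}}\frac{\lambda_i^{k_i}}{k_i!}.$$

Take $\vartheta=(1-\eta)tT/(1+\eta)\ge(1-2\eta)tT$. For $k\ge1$, (3.1) gives $e^{\vartheta d(k)}\le(kT)^{(1-\eta)k}$. Every light atom satisfies $e\lambda_iT^{1-\eta}\le e\omega T^{1-\eta}\le1/2$. Using $k!\ge(k/e)^k$, we obtain

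$$\mathbb Ee^{\vartheta D_0}\le\prod_{i\text{ light}}\sum_{k\ge0}(e\lambda_iT^{1-\eta})^k\le\exp(2etLT^{1-\eta})\le\exp(\eta tLT).$$

Markov's inequality now gives, for $x>0$,

$$\mathbb P(D_0>xL)\le\exp\big(-((1-2\eta)x-\eta)tLT\big).\tag{4.1}$$

Taking $x=1$ proves (a).

For (b), we have $D\le D_0+Y/t$, where $Y\sim\mathrm{Bin}(t,W)$ counts the draws of intermediate atoms. Apply (4.1) with $x=1/2$, Hoeffding's inequality to $Y$, and (2.5). By (2.4),

$$E_1(p)\le e^{-tLT/4}+e^{-tL^2/8}+2e^{-t\tau^2/32}\le\exp(-t^{1/3}).\qquad\square$$

**Proposition 4.2.** *Let $h\ge t^{-1/4}$ and $p\in\mathcal P_h$. If $\rho(p)>B_t(h)$, then $p_1$ is heavy, all other atoms are light, and*

$$\rho(p)\le\min\{L,B_t(h)\}+E_1(p),\qquad E_1(p)\le\exp(-t^{1/3}).\tag{4.2}$$

*Proof.* If $p_1$ is not heavy, then $\rho(p)\le G(p)\le B_t(h)$. Thus $p_1$ is heavy, and $\rho(p)\le G(p)+E_1(p)$. Together with (3.6), this gives the first inequality in (4.2) and

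$$\frac{W+Z}{20T}<E_1(p).\tag{4.3}$$

Since $E_1(p)\le g(p_1)\le t^{-1/2}$, we have $W+Z<20Tt^{-1/2}$. Hence $Z=0$ and $p_2\le\tau/2$.

The event $J\ne1$ requires $t-X_1\ge t/2$, so its probability is at most $2L$. Therefore

$$E_1(p)\le\mathbb ED+2L\le3L,\qquad\rho(p)\le4L.$$

By (3.4), $L>B_t(h)/4\ge t^{-3/10}$, and in particular $W\le L/4$. Lemma 4.1(b) gives the second inequality in (4.2).

A positive value of $W$ exceeds $\omega/t$, which would now contradict (4.3). Thus $W=0$. □

*Proof of Theorem 1.1.* The lower bound is (2.2).

If $h\ge2T$, the uniform law on $t^2$ symbols gives $B_t(h)\ge1-1/t$. A vector as in Proposition 4.2 would have risk at most $1-\tau+\exp(-t^{1/3})<1-1/t$, so no such vector exists. In this case $R_t(h)=B_t(h)\le B_{t-1}(h)$.

Suppose that $t^{-1/4}\le h\le2T$. For $p\in\mathcal P_h$, the atoms below $t^{-8}$ have total mass at most $h/(8T)$, which is at most $B_t(h)/2$ by (3.4). Hence (2.6) gives $B_{t-1}(h)-B_t(h)\ge t^{-9}$. By Proposition 4.2,

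$$\sup_{p\in\mathcal P_h}\rho(p)\le B_t(h)+\exp(-t^{1/3})\le B_{t-1}(h).$$

For the sample-complexity statement, use (2.2) and apply (1.1) at $t=N_h^{\rm cover}(\varepsilon)+1$. □

## 5 The exact gap

In this section $h>0$ is fixed. We use the following result of Long [7, Theorem 6.1]. As $t\to\infty$,

$$\frac h{B_t(h)}=T+\log T+2+O_h\Big(\frac{\log T}T\Big).\tag{5.1}$$

For large $t$, the maximum is attained at a vector $p^*$ with one atom $1-L_*$ and $m$ atoms $q=L_*/m$, where

$$L_*\sim\frac hT,\qquad q\sim\frac1{tT},\qquad m\sim ht.\tag{5.2}$$

**Theorem 5.1** (Exact exponent)**.** *For every fixed $h>0$,*

$$R_t(h)=B_t(h)+e^{-(h+o(1))t}\qquad(t\to\infty).$$

*Proof.* Fix $0<\eta\le1/8$.

*The upper bound.* Let $p$ be a vector with $\rho(p)>B_t(h)$. By Proposition 4.2, all its atoms except the first are light, so $h\ge LT$. By (4.2) and (5.1), we also have $L\ge(1-\eta)h/T$ for large $t$.

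Lemma 4.1(a) now gives $\mathbb P(D>L)\le e^{-(1-4\eta)ht}$. Moreover,

$$\mathbb P(J\ne1)\le\mathbb P(t-X_1\ge t/2)\le2^tL^{t/2}\le(4h/T)^{t/2}.$$

By (2.4) and (4.2), $R_t(h)-B_t(h)\le2e^{-(1-4\eta)ht}$ for large $t$.

*The lower bound.* Label the large atom of $p^*$ by $0$ and its other atoms by $1,\ldots,m$. Put $x=(1+3\eta)L_*$ and $m'=\lfloor(1-\eta)m\rfloor$. Define $p'$ on the same labels by

$$p'_0=1-x-m'q,\qquad p'_1=x,\qquad p'_2=\cdots=p'_{m'+1}=q,$$

with all other coordinates zero. By (5.2), $H(p')\to(1-\eta)h$, so $p'\in\mathcal P_h$ for large $t$.

Consider an estimator with maximal risk at most $B_t(h)+\gamma$, where $0<\gamma\le L_*/T$. Relabel both vectors by the random injection $\pi$ of Lemma 2.1, choosing $n$ so that $(m+1)/(n-t)\le\gamma$. Let $\mathbb P^*$ and $\mathbb P'$ be the resulting joint laws of $\pi$, the sample, and the estimate. Put

$$A=\{\hat p_{\pi(0)}\le1-(1+\eta)L_*\}.$$

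Outside $A$ we have $\hat p_{\pi(1)}<(1+\eta)L_*$, so atom $1$ of $p'$ has deficit at least $2\eta L_*$. By Lemma 2.1, the unobserved atoms among $2,\ldots,m'+1$ have expected total deficit at least $m'q(1-q)^t-\gamma$. Hence

$$(1+o(1))L_*=B_t(h)+\gamma\ge(1-\eta-o(1))L_*+2\eta L_*\,\mathbb P'(A^c).$$

Thus $\mathbb P'(A)\ge1/2-o(1)$, uniformly over the estimators under consideration.

The event $F=\{X_0\ge1,\ X_1\le(1+\eta)tx\}$ has $\mathbb P'$-probability tending to one. Every coordinate of $p'$ other than $p'_1$ is at most the corresponding coordinate of $p^*$. Consequently, on $F$,

$$\frac{d\mathbb P'}{d\mathbb P^*}\le(x/q)^{(1+\eta)tx}=\exp\big((1+\eta)(1+3\eta)(1+o(1))ht\big).$$

It follows that $\mathbb P^*(A\cap F)\ge e^{-(1+5\eta)ht}$ for large $t$.

On $A\cap F$, the large atom of $p^*$ is observed and has deficit at least $\eta L_*$. Applying (2.1) to $p^*$ gives

$$2\gamma\ge\eta L_*e^{-(1+5\eta)ht}.$$

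Therefore $R_t(h)-B_t(h)\ge\frac12\eta L_*e^{-(1+5\eta)ht}$ for large $t$. Letting $\eta\downarrow0$ in the two bounds completes the proof. □

## 6 Rényi entropies and other concave constraints

### 6.1 A general one-sample theorem

Let $\varphi:[0,1]\to[0,\infty)$ be continuous and strictly concave, with $\varphi(0)=0$. Write $\psi(u)=\varphi(u)/u$, which is nonincreasing. We assume that, for some $\beta\in(1/2,1)$ and $u_0>0$,

$$\frac{\varphi(u)}{u^\beta}\text{ is nondecreasing on }(0,u_0],\qquad\liminf_{u\downarrow0}\frac{\psi(u^2)}{\psi(u)}>1.\tag{6.1}$$

In particular, $\psi(u)\to\infty$ as $u\downarrow0$. Examples are $-u\log u$, the powers $u^\alpha$ with $1/2<\alpha<1$, and the logarithmic moments $u(k-\log u)^k$ with $k\ge1$.

**Theorem 6.1.** *Assume (6.1), fix $b>\varphi(1)$, and let $\mathcal P=\{p:\sum_i\varphi(p_i)\le b\}$. There is $c>0$ such that, for all sufficiently large $t$,*

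$$B_t(\mathcal P)\le R_t(\mathcal P)\le B_t(\mathcal P)+\exp(-ct^{2\beta-1})\le B_{t-1}(\mathcal P).$$

*For every such class, the upper bound is achieved by (2.3) with*

$$d(x)=\frac{(x-\kappa)_+}t,\qquad\kappa=\frac1{400}.\tag{6.2}$$

In this section $g$ refers to (6.2), and an atom is *light* if it is at most $d(1)=(1-\kappa)/t$. For the other atoms,

$$g(u)\le\tfrac12\sqrt{u/t}+\kappa/t\le\sqrt{u/t}.\tag{6.3}$$

The proof replaces such atoms by smaller ones. Atom splitting was used in [2, Proposition 1] to increase the missing mass. Here we need a version that stays inside the constraint, which is proved in Appendix B.

**Lemma 6.2** (Splitting inequality)**.** *For all $t$ above an absolute constant and every $u\in((1-\kappa)/t,1]$, there is an integer $j\ge2$ such that*

$$jf_t(u/j^2)\ge g(u)+\frac1{500}\sqrt{u/t}.$$

*Proof of Theorem 6.1.* Write $B_t=B_t(\mathcal P)$. Constants may depend on $\varphi$ and $b$.

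*The value of one sample.* Take $\lfloor(b-\varphi(1))/(2\varphi(1/t))\rfloor$ atoms of size $1/t$, and put the remaining mass on one atom. This vector belongs to $\mathcal P$ for large $t$. Since $\varphi(1/t)=O(t^{-\beta})$, it gives

$$B_t\ge\frac{c_1}{\psi(1/t)}\ge c_2t^{\beta-1}.\tag{6.4}$$

For $p\in\mathcal P$, the atoms below $t^{-K}$ have total mass at most $b/\psi(t^{-K})$. By (6.1) and (6.4), this is at most $B_t/2$ when $K$ is a sufficiently large fixed power of two. Then (2.6) gives $B_{t-1}-B_t\ge t^{-K-1}$, which proves the last inequality of the theorem.

*Splitting inside the class.* Let $p\in\mathcal P$. Since $b\ge\sum_ip_i\psi(p_i)\ge\psi(p_1)$, we have $p_1\ge z_0$ for a constant $z_0>0$. Choose $0<u_1\le\min\{u_0,z_0/2\}$ such that

$$(1-2^{1-2\beta})\psi(u_1)\ge b.$$

Process the finitely many non-light atoms $u=p_i$, $i\ge2$, in turn. If $u\le u_1$, replace it by the $j$ atoms of size $u/j^2$ from Lemma 6.2. If $u>u_1$, replace it by $\lceil12\sqrt t\rceil$ atoms of size $1/t$. In each case add the leftover mass to the first atom, whose current size we denote by $z\ge p_1$.

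Neither operation increases $\sum_i\varphi(p_i)$.

- In the first case, the new atoms cost at most $j^{1-2\beta}\varphi(u)\le2^{1-2\beta}\varphi(u)$. The cost of the first atom increases by at most $u\psi(z)\le ub\le(1-2^{1-2\beta})\varphi(u)$.
- In the second case, the new atoms have total mass $O(t^{-1/2})$ and cost $O(t^{1/2-\beta})$. Strict concavity bounds $\varphi(z)+\varphi(u)-\varphi(z+u)$ below by a positive constant on the compact set $z,u\ge u_1$, $z+u\le1$. Uniform continuity gives the claim for large $t$.

The resulting vector therefore has expected missing mass at most $B_t$.

An operation of the second kind creates atoms contributing at least $3t^{-1/2}\ge g(u)+g(p_1)$ to $\Phi_t$. Thus, if $p_2>u_1$, then $\rho(p)\le\sum_ig(p_i)\le B_t$.

Assume now that $p_2\le u_1\le p_1/2$. Let $S$ be the sum of $\sqrt{p_i}$ over the non-light atoms with $i\ge2$. Lemma 6.2 gives

$$\rho(p)\le B_t-\frac S{500\sqrt t}+E_1(p).\tag{6.5}$$

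*The largest atom.* If $S\ge500$, then (6.5) and $E_1(p)\le t^{-1/2}$ give $\rho(p)\le B_t$.

Otherwise, let $L_0$ be the total light mass. By (6.3), $\rho(p)\le L_0+501t^{-1/2}$. Since $\beta>1/2$, (6.4) shows that this is at most $B_t$ when $L_0\le B_t/2$ and $t$ is large.

It remains to consider $L_0>B_t/2$. A light atom is observed with probability at least $tp_i/2$, so

$$\mathbb ED=L-\frac\kappa t\sum_{i\ge2}\mathbb P(X_i\ge1)\le L-\frac{\kappa L_0}2.$$

Changing one observation changes $D$ by at most $1/t$. The bounded differences inequality [9], together with (2.4) and (2.5), gives

$$E_1(p)\le\exp(-\kappa^2tL_0^2/2)+2\exp(-tz_0^2/32)\le\exp(-ct^{2\beta-1}).$$

Substitution in (6.5) proves the upper bound. The lower bound is (2.2). □

### 6.2 The threshold at order one half

For $0<\alpha<1$, write $H_\alpha(p)=(1-\alpha)^{-1}\log\sum_ip_i^\alpha$.

**Corollary 6.3.** *Fix $h>0$ and $0<\alpha<1$, and let $\mathcal P=\{p:H_\alpha(p)\le h\}$.*

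*(a) If $\alpha>1/2$, then for all sufficiently small $\varepsilon$ the sample complexities of learning and covering $\mathcal P$ differ by at most one. As $\varepsilon\downarrow0$, both are asymptotic to*

$$\frac{1-\alpha}e\left(\frac{e^{(1-\alpha)h}-1}\varepsilon\right)^{1/(1-\alpha)}.$$

*(b) If $\alpha<1/2$, then $R_t(\mathcal P)/B_{t-1}(\mathcal P)\to\infty$.*

*(c) If $\alpha=1/2$ and $h=\log2$, then $\liminf_tR_t(\mathcal P)/B_{t-1}(\mathcal P)>2$.*

*Proof.* Put $b=e^{(1-\alpha)h}$. For every $0<\alpha<1$,

$$B_t(\mathcal P)\sim(b-1)\Big(\frac{1-\alpha}{et}\Big)^{1-\alpha}.\tag{6.6}$$

Indeed, the atoms above $t^{-1/2}$ contribute at most $e^{-\sqrt t}$ to $\Phi_t$. Their total mass is $1-o(1)$, uniformly on $\mathcal P$, so the remaining atoms satisfy $\sum p_i^\alpha\le b-1+o(1)$. The upper bound follows from

$$f_t(u)\le u^\alpha\big((1-\alpha)/(et)\big)^{1-\alpha}.$$

For the lower bound, take $\lfloor(b-1)q^{-\alpha}\rfloor$ atoms of size $q=(1-\alpha)/t$ and one further atom.

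Part (a) follows from Theorem 6.1 and (6.6).

For (b), the class contains $(1-x,x)$ for all $x$ in an interval. The standard two-point bound gives $R_t(\mathcal P)\ge ct^{-1/2}$, whereas (6.6) is $o(t^{-1/2})$.

In (c), the class contains every binary distribution. The asymptotic minimax bound for a binary alphabet [4, Corollary 2] gives $R_t(\mathcal P)\ge(1+o(1))/\sqrt{2\pi t}$. By (6.6), $B_{t-1}(\mathcal P)\sim(\sqrt2-1)/\sqrt{2et}$. The ratio of these constants exceeds $2$. □

## 7 Sharp asymptotics and fixed confidence

We return to Shannon entropy, with $h>0$ fixed. Theorem 5.1 shows that (5.1) also holds with $R_t(h)$ in place of $B_t(h)$. Theorem 1.1 and the asymptotic formula for $N_h^{\rm cover}$ in [7, Corollary 6.2] give

$$N_h^{\rm learn}(\varepsilon)\sim\frac\varepsilon{e^2h}\exp\Big(\frac h\varepsilon\Big)\qquad(\varepsilon\downarrow0).$$

The difference $B_{t-1}(h)-B_t(h)$ lies between the values of $\Phi_{t-1}-\Phi_t$ at maximizers for $t$ and for $t-1$. By (5.2),

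$$B_{t-1}(h)-B_t(h)\sim\frac h{tT^2}.\tag{7.1}$$

For comparison, the empirical distribution has risk $B_t(h)+(1+o(1))\sqrt{h/(2\pi tT)}$ at $p^*$. This follows from the central limit theorem for the count of the large atom. By (7.1), the excess is worth order $\sqrt{tT^3}$ samples.

A large known alphabet changes little. If it has at least $t^3$ symbols, Lemma 2.1 applied to $p^*$ loses only $O_h(t^{-2})$. Our estimator uses only observed symbols. Thus, for large $t$, the minimax risk on that alphabet lies between $B_{t+1}(h)$ and $B_{t-1}(h)$.

Let $N_h^{\rm learn}(\varepsilon,\delta)$ be the least sample size for which some estimator satisfies $\mathbb P_p(\mathrm{TV}(p,\hat p)>\varepsilon)\le\delta$ throughout $\mathcal P_h$. Write $Q$ for the standard normal upper tail function.

**Theorem 7.1** (Fixed confidence)**.** *Fix $h>0$ and $0<\delta<1$, and put $N=N_h^{\rm cover}(\varepsilon)$. As $\varepsilon\downarrow0$,*

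$$N_h^{\rm learn}(\varepsilon,\delta)=N+\big(Q^{-1}(\delta)+o(1)\big)\sqrt{N/\varepsilon}.$$

*Proof.* Put $\sigma_t^2=h/(tT^3)$. We first prove that, for every real $y$,

$$\inf_{\hat p}\sup_{p\in\mathcal P_h}\mathbb P_p\big(\mathrm{TV}(p,\hat p)>B_t(h)+y\sigma_t\big)\longrightarrow Q(y).\tag{7.2}$$

Use the notation of Section 3, with $\eta=1/8$. Multinomial counts are negatively associated [5]. Hence the variance of a sum of nondecreasing functions of distinct counts is at most the sum of their variances, and likewise for nonincreasing functions.

*A central limit theorem.* For a sequence of vectors in $\mathcal P_h$, let $L_0\le h/T$ be the light mass, and let $M$ be the mass of the unobserved light atoms. With sums taken over light atoms,

$$M=L_0-\sum p_iX_i+\sum p_i(X_i-1)_+.$$

Suppose that

$$t\sum p_i^3\sim\sigma_t^2.\tag{7.3}$$

The linear sum consists of $t$ independent terms, each bounded by $\omega/t=o(\sigma_t)$. Its variance is asymptotic to $\sigma_t^2$, because $(\sum p_i^2)^2\le L_0\sum p_i^3$. The last sum has variance at most

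$$\sum p_i^2\,\mathbb EX_i(X_i-1)\le\omega t\sum p_i^3=o(\sigma_t^2).$$

Thus $(M-\mathbb EM)/\sigma_t$ converges in law to a standard normal variable.

*The lower bound.* The vector $p^*$ satisfies (7.3), and for it $\mathbb EM=B_t(h)-o(\sigma_t)$. Under a random relabeling with $n$ sufficiently large, Lemma 2.1 shows that the loss is at least $M$ minus a nonnegative variable of mean $o(\sigma_t)$. This proves the lower bound in (7.2).

*The upper bound.* Use (3.1), and consider any sequence of vectors in $\mathcal P_h$. Since $p_1\ge e^{-h}$, the first atom is heavy for large $t$. The loss is at most

$$U+(p_1-\hat p_1)_+,\qquad U=\sum_{i\ge2}\big(p_i-d(X_i)\big)_+,$$

and $\mathbb EU=G(p)\le B_t(h)$. The increments of $d$ are at most $2/t$. Hence any subsum of $U$ has variance at most $4/t$ times the mass of its atoms.

Along a subsequence on which $G(p)\le B_t(h)-Tt^{-1/2}$, the failure probability tends to zero. This follows from Chebyshev's inequality and $E_1(p)\le t^{-1/2}$.

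We may therefore assume $G(p)>B_t(h)-Tt^{-1/2}$. Proposition 3.3 gives $W+Z\le20T^2t^{-1/2}$, so $Z=0$. Since $L\ge G(p)\sim h/T$, Lemma 4.1(b) gives $E_1(p)=o(\sigma_t)$. The intermediate atoms contribute variance at most $4W/t=o(\sigma_t^2)$. The loss is thus at most

$$B_t(h)+M-\mathbb EM+o_{\mathbb P}(\sigma_t),$$

and it suffices to verify (7.3).

We have $\mathbb EM\ge G(p)-W\ge B_t(h)-O(T^2t^{-1/2})$, and hence $L_0\sim h/T$. Choose a light atom $I$ with probabilities $p_i/L_0$, and put $V=tTp_I\le2\log T$. Since $\xi(1-L)\ge L-L^2\ge L_0-L_0^2$, the entropy constraint gives

$$\frac h{L_0}\ge T+\log T+1-\mathbb E\log V-O_h(1/T).$$

Also $\mathbb EM\le L_0\,\mathbb Ee^{-V/T}$ and $T\le h/L_0=O(T)$. Therefore

$$\frac h{\mathbb EM}\ge\frac h{L_0}+\mathbb EV-O_h\Big(\frac{\log^2T}T\Big).$$

Comparison with (5.1) yields

$$\mathbb E(V-\log V-1)=O_h\Big(\frac{\log^2T}T\Big).$$

Since $v-\log v-1\ge(v-1)^2/(2\max\{v,1\})$, it follows that $\mathbb E(V-1)^2\to0$. Thus $t\sum p_i^3=L_0\,\mathbb EV^2/(tT^2)\sim\sigma_t^2$, which proves (7.2).

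*Inversion.* We have $B_N(h)\le\varepsilon<B_{N-1}(h)$ and $\log N\sim h/\varepsilon$. For $t=N+\lfloor y\sqrt{N/\varepsilon}\rfloor$, summing (7.1) gives

$$\varepsilon=B_t(h)+(y+o(1))\sigma_t.$$

The minimax failure probability at accuracy $\varepsilon$ is nonincreasing in the sample size. Applying (7.2) with $y$ on either side of $Q^{-1}(\delta)$ proves the theorem. □

## A The discount estimate

*Proof of Lemma 3.1.* Let $X\sim\mathrm{Bin}(t,u)$ and $\lambda=tu$.

Suppose first that $u$ is heavy. Since $w(x)=1$ for $x\ge t\tau/T$, Chebyshev's inequality gives

$$g(u)\le\mathbb E(u-X/t)_++u\,\mathbb P(X<\lambda/2)\le\tfrac12\sqrt{u/t}+4/t\le\sqrt{u/t}.$$

For intermediate $u$, put

$$A(\lambda)=1-\frac{g(u)}u=\mathbb E\min\Big\{1,\frac{t\,d(X)}\lambda\Big\}.$$

We must show that $A(\lambda)\ge K_2(2+\log(\lambda T))/T$ for $\omega<\lambda<t\tau$. All error terms below are uniform in $\lambda$.

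If $\omega<\lambda\le\eta/8$, then

$$A(\lambda)\ge\frac\omega\lambda\,\mathbb P(X\ge1)\ge(1-\lambda/2)\omega\ge(1-\eta/16)(1+\eta)\frac{\log T}T.$$

This suffices because $(1-\eta/16)(1+\eta)>K_2$ and $\log(\lambda T)\le\log T$.

If $\eta/8\le\lambda\le\log T$, use $t\,d(X)\ge\omega X$, $\min\{1,y\}\ge y-y^2$, and $\mathbb EX^2\le\lambda+\lambda^2$. They give

$$A(\lambda)\ge\omega-\omega^2(1+1/\lambda)=(1+\eta-o(1))\frac{\log T}T.$$

The required bound in this range is $(K_2+o(1))(\log T)/T$.

Finally, suppose that $\log T\le\lambda<t\tau$. Chebyshev's inequality shows that $X\ge(1-\eta/8)\lambda$ with probability $1-o(1)$. Since $(1+\eta)\log(\lambda T)/T\le1+o(1)$, the truncation in $w$ changes the following bound only by a factor $1-o(1)$:

$$A(\lambda)\ge(1-o(1))(1-\eta/8)\,w\big((1-\eta/8)\lambda\big)\ge(1-o(1))(1-\eta/8)(1+\eta)\frac{\log(\lambda T)}T.$$

Here $(1-\eta/8)(1+\eta)>K_2$ and $\log(\lambda T)\to\infty$, which completes the proof. □

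## B The splitting inequality

*Proof of Lemma 6.2.* Put $\lambda=tu$ and $k=\lfloor\lambda\rfloor$. A Bernoulli variable is dominated in convex order by a Poisson variable of the same mean, and this order is preserved by independent sums. Hence

$$tg(u)\le\mu(\lambda)+\kappa,\qquad\mu(\lambda)=\mathbb E\big(\lambda-\mathrm{Poi}(\lambda)\big)_+=\frac{\lambda^{k+1}e^{-\lambda}}{k!},\tag{B.1}$$

where the last formula follows by telescoping. We choose $j\ge2$ such that $\lambda/j^2\le1$ and

$$\frac\lambda je^{-\lambda/j^2}-\mu(\lambda)\ge\frac{\sqrt\lambda}{200}.\tag{B.2}$$

If $1-\kappa\le\lambda\le1$, take $j=2$. The first term exceeds $0.388$, while $\mu(\lambda)\le1/e<0.368$.

If $1\le\lambda\le2$, again take $j=2$. Here $\mu(\lambda)=\lambda^2e^{-\lambda}$, and the left side of (B.2) equals

$$\frac\lambda2e^{-\lambda/4}\big(1-2\lambda e^{-3\lambda/4}\big)\ge\sqrt\lambda\cdot\frac{e^{-1/4}}2\Big(1-\frac8{3e}\Big)>0.007\sqrt\lambda.$$

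If $\lambda\ge2$, take $j=\lfloor\sqrt{\lambda/0.32}\rfloor\ge2$. Then $s=\sqrt\lambda/j$ satisfies $0.32\le s^2\le0.72$. The function $se^{-s^2}$ is unimodal and exceeds $0.4107$ at both endpoints. Thus the first term of (B.2) exceeds $0.4107\sqrt\lambda$. On the other hand,

$$\frac{\mu(\lambda)}{\sqrt\lambda}\le M_k:=\frac{(k+1/2)^{k+1/2}e^{-(k+1/2)}}{k!}.$$

The sequence $M_k$ decreases, since concavity of the logarithm gives

$$\log\frac{M_{k+1}}{M_k}=\int_{k+1/2}^{k+3/2}\log x\,dx-\log(k+1)<0.$$

As $M_2<0.4056$, (B.2) follows.

Because $\lambda/j^2\le1$, we have, uniformly in $u$,

$$t\,jf_t(u/j^2)=\frac\lambda je^{-\lambda/j^2}-O(\sqrt\lambda/t).$$

Combining this with (B.1) and (B.2) yields

$$t\big(jf_t(u/j^2)-g(u)\big)\ge\frac{\sqrt\lambda}{200}-\frac1{400}-O(\sqrt\lambda/t)\ge\frac{\sqrt\lambda}{500}$$

for large $t$, since $\lambda\ge1-\kappa$. Dividing by $t$ proves the lemma. □

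## AI disclosure

This paper, including its proofs, was produced by Claude, an AI system.
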